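# Approximation Schemes and Degree Thresholds for Dense Edge-Deletion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assuming P ≠ NP, we determine the monotone graph properties whose edge-deletion problem has, for every $\delta>0$, an asymptotic approximation scheme (error $\varepsilon\cdot opt+n^{2-\rho}$) on graphs of minimum degree $\delta n$. We also prove that destroying all copies of $K_{r+1}$, $r\ge2$, with the fewest deletions has a polynomial time approximation scheme when $\delta\ge\delta_r=\frac{3r-4}{3r-1}$. For $\delta<\delta_r$ its best polynomial-time ratio is $1+\Theta(\delta_r-\delta)$, unless P = NP.

## 1 Introduction

Dense maximization problems owe their approximation schemes to algorithms with additive error $\varepsilon n^2$ [8, 16, 20]. Such an error is useless for a minimization problem whose optimum is small. Bazgan and Fernandez de la Vega [11] overcame this difficulty for everywhere-dense Min 2SAT and Min Eq, and pointed to edge-deletion problems as the harder side of the theory. Their theorem covers one such problem, that of making a graph of minimum degree $\delta n$ bipartite. It was extended to many constraint satisfaction problems in [12, 22].

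In those problems a solution gives one of boundedly many labels to each vertex. Most edge-deletion problems [25], for instance that of making a graph triangle-free, are not of this form. Here the general result is due to Alon, Shapira and Sudakov [5]. For every monotone property the optimum can be estimated within $\varepsilon n^2$, and an error $n^{2-\rho}$ is NP-hard to achieve if the property is nontrivial and holds for all bipartite graphs. This gives a good ratio only when the optimum is of order $n^2$, which a degree bound guarantees only above the Turán density.

We study relative error for all monotone properties. Our first result says that the case solved in [11] is essentially the only nontrivial one with a scheme at every positive density. Our second says that every other property has an asymptotic scheme starting strictly below its Turán density. For cliques we find the exact point where a scheme appears. It is the degree in the theorem of Andrásfai, Erdős and Sós [7], which is $2n/5$ for triangles.

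The algorithms rest on a relative-error form of that theorem. If a graph has minimum degree above the threshold and can be made $K_{r+1}$-free by deleting $m=o(n^2)$ edges, then it can be made $r$-colourable by deleting $(1+o(1))m$ edges. The difficulty lies in the vertices whose degree the deletions push below the threshold. The same vertices carry our hardness proof on the other side of it.

The closest structural results treat the case $m=0$ for a general forbidden graph [2, 6], or compare the two deletion numbers for degrees well above the Turán density [5, 9]. Fox and Wigderson [15] found a different threshold, $n/3$ for triangles, for linear bounds in the removal lemma.

## 2 Preliminaries

**Graphs.** A graph on $n$ vertices is *everywhere-$\delta$-dense* if all its degrees are at least $\delta n$. The *blow-up* $F[t]$ replaces each vertex of $F$ by an independent set of size $t$ and each edge by a complete bipartite graph. The *join* of two graphs adds all edges between them. An edge is *critical* if its deletion lowers the chromatic number. We write $\Gamma_G(v)$ for the neighbourhood of $v$, $vc(G)$ for the vertex cover number, and $W_r$ for the join of $C_5$ and $K_{r-2}$. We put
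$$\delta_r=\frac{3r-4}{3r-1}.$$

**Colourings.** A *$T$-colouring* of $G$ is any map $x:V(G)\to V(T)$. Its *cost* is the number of edges $uv$ with $x(u)x(v)\notin E(T)$. It is *proper* if the cost is zero. The least cost of a $K_r$-colouring is denoted by $unc_r(G)$.

**Properties.** A *monotone property* $\mathcal P$ is a class of graphs closed under isomorphism and under taking subgraphs. We always assume that it contains the edgeless graphs and omits some graph.

A graph $F$ is *allowed* if $F[t]\in\mathcal P$ for all $t$. A graph with a proper $T$-colouring is allowed whenever $T$ is. We attach two numbers to $\mathcal P$:

- $r$ is the largest integer such that $K_r$ is allowed;
- $g$ is the length of the shortest allowed odd cycle, or $\infty$ if there is none.

Thus $g=3$ exactly when $r\ge3$. For the property of having no subgraph $H$, we have $r=\chi(H)-1$.

$\mathcal P$-DELETION

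*Input:* A graph $G$.

*Solution:* A set of edges whose deletion leaves a graph in $\mathcal P$.

*Value:* The number of edges in the set.

The minimum value is $opt(G)$. We write $H$-DELETION when $\mathcal P$ is the class of $H$-free graphs.

**Approximability.** The problem has a *ptas* if for each $\varepsilon>0$ some polynomial-time algorithm finds a solution of value at most $(1+\varepsilon)opt(G)$. It has an *asymptotic ptas* if for each $\varepsilon>0$ there are $\rho>0$ and a polynomial-time algorithm that finds a solution of value at most $(1+\varepsilon)opt(G)+n^{2-\rho}$.

It has *gap* $c>0$ if, for every $\rho>0$, finding a solution of value at most $(1+c)opt(G)+n^{2-\rho}$ is NP-hard. A gap excludes both kinds of scheme unless P = NP.

The words "at density $\delta$" restrict the input to everywhere-$\delta$-dense graphs. As in [5], an algorithm may contain a finite table depending on $\mathcal P$, $\delta$ and $\varepsilon$. We may therefore assume that $n$ is large.

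**Known results.** We use the following facts.

**(F1)** [14] For each graph $F$ on $f$ vertices and each $t$ there is $\sigma>0$ such that $F[t]$-free graphs on $n$ vertices have $O(n^{f-\sigma})$ copies of $F$.

**(F2)** [8, 16] For fixed $T$ and $\eta>0$, a $T$-colouring whose cost is within $\eta n^2$ of the minimum can be found in polynomial time.

**(F3)** [20, 3, 10] For each $r$ there is $\kappa>0$ such that, for all large $s\le n$, a uniformly random set $S$ of $s$ vertices of $G$ satisfies
$$unc_r(G)/n^2\le \mathbb E\,unc_r(G[S])/s^2+s^{-\kappa}.$$

**(F4)** [4] For each monotone property and each $\eta>0$ there is $h$ as follows. If a graph has $k\ge h$ vertices and all its subgraphs on at most $h$ vertices have the property, then it acquires the property after at most $\eta k^2$ edge deletions.

**(F5)** Let $G$ have $n$ vertices and minimum degree $d$, and let $r\ge2$.

- (a) [7] If $\ell\ge5$ is odd, $G$ has no odd cycle shorter than $\ell$, and $d>2n/\ell$, then $G$ is bipartite.
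- (b) [7, 2] Fix $\gamma>0$ and an $(r+1)$-chromatic graph $H$ with a critical edge. If $n$ is large, $G$ is $H$-free and $d\ge(\delta_r+\gamma)n$, then $G$ is $r$-colourable.
- (c) [21, 19, 24] If $G$ is $K_{r+1}$-free and $d>(1-\frac5{5r-2})n$, then $G$ has a proper $W_r$-colouring. Note that $1-\frac5{5r-2}<\delta_r$.

**(F6)** [1, 13] There is $\xi>0$ such that, for cubic graphs $Q$ on $h$ vertices, it is NP-hard to estimate $vc(Q)$ within $\xi h$. The same holds for $unc_2(Q)$.

## 3 The Results

The first theorem classifies the everywhere-dense edge-deletion problems.

**Theorem 1.** *Assume P ≠ NP and let $\mathcal P$ be monotone. Then $\mathcal P$-DELETION has an asymptotic ptas at every density $\delta>0$ if and only if no odd cycle is allowed.*

It is an immediate consequence of the next statement, in which $4/\infty=0$.

**Theorem 2.** *Let $\mathcal P$ be monotone, with parameters $r$ and $g$.*

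1. *If $r=1$, then $\mathcal P$-DELETION has a ptas at every density $\delta>0$.*
2. *If $r=2$, it has an asymptotic ptas at every density $\delta>\min(2/5,\,4/g)$, and a gap at every density $\delta<1/g$.*
3. *If $r\ge3$, it has an asymptotic ptas at every density $\delta>\delta_r$, and a gap at every density $\delta<\frac{r-2}{r-1}$.*
4. *If $r\ge2$ and $\mathcal P$ omits an $(r+1)$-chromatic graph with a critical edge, it has a ptas at every density $\delta>\delta_r$.*

For cliques we obtain the threshold and the order of growth of the ratio below it.

**Theorem 3.** *For each $r\ge2$ there are constants $c,C>0$ such that the following hold.*

1. *$K_{r+1}$-DELETION has a ptas at every density $\delta\ge\delta_r$.*
2. *At every density $0<\delta<\delta_r$, it has a polynomial-time approximation with ratio $1+C(\delta_r-\delta)$.*
3. *At every density $0<\delta<\delta_r$, it has gap $c(\delta_r-\delta)$. So does $H$-DELETION, for every $(r+1)$-chromatic graph $H$ that contains $K_{r+1}$.*

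Unless P = NP, neither bound in Theorem 2(3) can be improved in terms of $r$ alone. Cliques attain the upper one, and $r$-colourability attains the lower one by Lemma 7 below.

**Remark.** The additive term cannot be dropped from Theorem 1. Let $\mathcal P$ consist of the graphs that become 3-colourable with maximum degree at most 4 when some independent set is removed. These graphs are within $2n$ edges of being bipartite, so $g=\infty$. Take a graph $Q$ of maximum degree 4 and join it to an independent set of the same size. The result is everywhere-$\frac12$-dense, and it lies in $\mathcal P$ exactly when $Q$ is 3-colourable. Hence deciding whether $opt=0$ is NP-hard [17].

We give the reductions first (Lemmas 1–4) and then the algorithms (Lemmas 5–7). The main step is to show that a small optimum is almost attained by a colouring that the algorithms can find (Lemmas 8–11).

## 4 The Proofs

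### The reductions

Fix a finite set $\mathcal K$ of graphs that are not allowed. Call $G$ *tight with value $k$* if at least $k$ edge deletions are needed to destroy all copies of members of $\mathcal K$, and $k$ deletions suffice to obtain an allowed graph. As in [5], we pass from $\mathcal K$ to $\mathcal P$ by blowing up.

**Lemma 1.** *Suppose that a cubic graph $Q$ on $h$ vertices can be transformed in polynomial time into a tight everywhere-$\delta$-dense graph $G$ of value $k\le Mh$. Suppose also that $k-vc(Q)$ or $k-unc_2(Q)$ is computable in polynomial time. Then $\mathcal P$-DELETION has gap $\xi/(2M)$ at density $\delta$.*

*Proof.* Let $G$ have $n$ vertices and let $t=n^K$ for a large constant $K$. The graph $G[t]$ is everywhere-$\delta$-dense, and $opt(G[t])\le t^2k$.

Let $G^*\in\mathcal P$ be left by an optimal solution for $G[t]$. Choose one vertex from each class, independently and uniformly. In $G^*$ these vertices induce a subgraph of $G$ that misses $opt(G[t])/t^2$ edges on average.

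Consider a copy in $G$ of a member of $\mathcal K$. By (F1), applied to the union of its classes, it survives with probability $O(t^{-\sigma})$. For large $K$ the expected number of surviving copies is therefore at most 1. Deleting an edge from each gives $k\le opt(G[t])/t^2+1$.

Given $\rho$, take $K$ so large that also $(nt)^{2-\rho}\le t^2$. A solution of value at most $(1+c)opt(G[t])+(nt)^{2-\rho}$ then yields a number between $k-1$ and $(1+c)k+1$. For $c=\xi/(2M)$ and large $h$, this determines $k$ within $\xi h$, and (F6) applies. ∎

**Lemma 2.** *If $r\ge3$, then $\mathcal P$-DELETION has a gap at every density $\delta<\frac{r-2}{r-1}$.*

*Proof.* Form a graph $J$ by adding to $Q$ a complete bipartite graph with sides $A$ and $B$. Each edge of $Q$ has two vertices of its own in $A$ and two in $B$, all four adjacent to both ends of the edge. Thus each vertex of $Q$ has six neighbours on each side. Extending an optimal 2-colouring of $Q$ shows that $J$ becomes bipartite after $k=6h+unc_2(Q)$ deletions.

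We claim that $k$ deletions are needed to make $J$ triangle-free. Suppose that $u\in V(Q)$ keeps $a_u$ edges to one side and $b_u\le a_u$ edges to the other, and label $u$ by the first side. The $a_ub_u$ edges between these neighbours must be deleted. An edge between $A$ and $B$ arises in this way for at most two vertices $u$. So the number of deletions outside $Q$ is at least
$$\sum_u\Big(12-a_u-b_u+\frac{a_ub_u}2\Big)\ \ge\ 6h+\frac12\sum_u(6-a_u).$$
The inequality holds term by term: the left term is at least $12-a_u$ if $a_u\ge2$, and at least 10 otherwise.

Now take an undeleted edge of $Q$ whose ends have the same label. Each of its two own vertices on that side loses an edge to one of the ends. These two deletions are counted in $\sum_u(6-a_u)$. The claim follows.

Add $p>16h$ isolated vertices to $J$, and join the result to a complete $(r-2)$-partite graph with classes of size $p$. The graph $G$ so obtained has $(r-1)p+7h$ vertices and minimum degree at least $(r-2)p$. It is everywhere-$\delta$-dense when $p/h$ is a large constant, and $k$ deletions make it $r$-colourable.

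Since $k\le8h$, a set of fewer than $k$ edges leaves an untouched vertex in each of the $r-2$ classes. It also leaves a triangle in $J$, and hence a $K_{r+1}$ in $G$. So $G$ is tight for $\mathcal K=\{K_{r+1}\}$, and Lemma 1 applies. ∎

**Lemma 3.** *If $r=2$ and $g<\infty$, then $\mathcal P$-DELETION has a gap at every density $\delta<1/g$.*

*Proof.* Here $g\ge5$. Let $\mathcal K$ be the set of odd cycles shorter than $g$.

We describe a graph with vertex weights. The weight of an edge is the product of the weights of its ends, and $G$ is obtained by replacing each vertex by an independent set whose size is its weight. It is enough to prove tightness in the weighted graph. Indeed, colourings lift to $G$. Conversely, choosing a random vertex in each class turns a deletion set of $G$ into one of the weighted graph, with expected weight equal to its size.

Put $w=3g-3$. For $i\in\mathbb Z_g$ and $u\in V(Q)$, the vertices are:

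- $v^i$, of weight $p$;
- $a_u^i$, of weight $w$;
- $x_u^i$, of weight 1 if $i\in\{0,3\}$ and of weight 3 otherwise.

For each $u$, the vertices $x_u^i$ have total weight $w-1$. Each of the sequences $(v^i)_i$, $(a_u^i)_i$ and $(x_u^i)_i$ forms a cycle of length $g$. We add the edges $a_u^iv^{i+1}$ and $x_u^iv^i$, and the *choice edges* $x_u^ia_u^{i-2}$ and $x_u^ia_u^{i+2}$. For each ordered pair $(u,u')$ of adjacent vertices of $Q$, we add the *cross edge* $x_u^0x_{u'}^3$ and the edges $a_u^0x_{u'}^0$ and $a_u^3x_{u'}^3$.

The graph $G$ has $gp+O(h)$ vertices and minimum degree at least $p$. So it is everywhere-$\delta$-dense when $p/h$ is a large constant. We show that it is tight with value
$$k=hw(w-1)+\tfrac32h+unc_2(Q).$$

Suppose that each vertex of $Q$ is labelled *high* or *low*. A low vertex $u$ *marks* its three cross edges $x_u^0x_{u'}^3$, and a high vertex $u$ marks its three cross edges $x_{u'}^0x_u^3$. An edge of $Q$ gives one marked edge if its ends have different labels, and two otherwise. The minimum number of marked edges is thus $\frac32h+unc_2(Q)$.

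For the upper bound, give $v^i$ and $a_u^i$ the colour $i$ of $C_g$. Give $x_u^i$ the colour $i+1$ if $u$ is high and $i-1$ if $u$ is low. The only edges that can be violated are the marked edges and one choice edge at each $x_u^i$. The best labelling therefore costs at most $k$.

For the lower bound, let $D$ be a set of edges that meets every cycle of length $g-2$. Let $E_u$ consist of the two cycles of $u$, its choice edges, and the edges $a_u^0x_{u'}^0$ and $a_u^3x_{u'}^3$. The sets $E_u$ are disjoint, and all their edges have weight at least 3.

If $D$ meets the cycle $(a_u^i)_i$, then $D\cap E_u$ has weight at least $w^2\ge w(w-1)+3$. Otherwise $D$ contains a choice edge at each $x_u^i$, because the two choice edges close a cycle of length $g-2$ with the path $a_u^{i+2},a_u^{i+3},\dots,a_u^{i-2}$. Hence either $D\cap E_u$ has weight at least $w(w-1)+3$, or it consists of exactly one choice edge at each $x_u^i$ and has weight $w(w-1)$. In the second case call $u$ *clean*.

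Let $u$ be clean. Call $x_u^i$ low if it keeps its edge to $a_u^{i-2}$, and high otherwise. A walk of length 3 from $a_u^j$ to $a_u^{j+5}$ through two $x$-vertices closes a cycle of length $g-2$, so it meets $D$. The walk $a_u^{i-2},x_u^i,x_u^{i+1},a_u^{i+3}$ shows that if $x_u^i$ is low then so is $x_u^{i+1}$. Thus all the $x_u^i$ have the same label, which we give to $u$. The walks
$$a_u^{-2},x_u^0,x_{u'}^3,a_u^3\qquad\text{and}\qquad a_u^0,x_{u'}^0,x_u^3,a_u^5$$
show that $D$ contains the edges marked by $u$.

Label the other vertices of $Q$ arbitrarily. Each marks three edges and has surplus weight at least 3. Hence $D$ has weight at least $k$, and Lemma 1 applies. ∎

**Lemma 4.** *Let $r\ge2$ and let $H$ be an $(r+1)$-chromatic graph containing $K_{r+1}$. For $0<\gamma<\delta_r$, $H$-DELETION has gap $c\gamma$ at density $\delta_r-\gamma$, where $c>0$ is an absolute constant.*

*Proof.* The allowed graphs are exactly the $K_{r+1}$-free graphs. We take $\mathcal K=\{K_{r+1}\}$ and build $G$ in three steps.

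*Step 1.* Orient the edges of $Q$ arbitrarily. Colour them greedily with 13 colours so that each colour class is an induced matching. The graph $J$ has vertex sets
$$X_0=\{x_u:u\in V(Q)\},\qquad Y_0=\{y_u:u\in V(Q)\},\qquad Z=\{z_1,\dots,z_{13}\}.$$
It contains all the edges $x_uy_u$. An arc $uv$ of colour $j$ contributes five edges of its own: $y_ux_v$, and the edges from $z_j$ to $x_u,y_u,x_v,y_v$. The triangles of $J$ are exactly
$$z_jx_uy_u,\qquad z_jy_ux_v,\qquad z_jx_vy_v$$
for these arcs.

We claim that the triangles of $J$ can be destroyed by $\frac32h+vc(Q)$ deletions and no fewer. Given a vertex cover, delete $x_uy_u$ for each $u$ in it. For each arc $uv$, delete also $z_jx_v$ if $u$ is in the cover, and $z_jy_u$ otherwise. Conversely, let $U$ be the set of $u$ for which $x_uy_u$ is deleted. Each arc loses one of its own edges, and it loses two if neither end is in $U$. This proves the claim.

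*Step 2.* Let $q=2h+13$ and $p=\lceil q/\gamma\rceil$. Add independent sets $X_1,Y_1$ of size $p$ and $L,R$ of size $4p$. Fix subsets $L'\subset L$ and $R'\subset R$ of size $p$. Add all edges

- between $L$ and $R$;
- between $X_0\cup X_1$ and $R$;
- between $Y_0\cup Y_1$ and $L$;
- between $Z$ and $X_1\cup Y_1\cup L'\cup R'$.

The resulting graph $G_0$ has $10p+q\le11p$ vertices. Its degrees lie between $4p$ and $6p$, so it has at most $33p^2$ edges.

We show that the least number of deletions making $G_0$ triangle-free is
$$k=26p+\tfrac32h+vc(Q).$$
The graph $G_0-Z$ is bipartite. After the $26p$ edges between $Z$ and $L'\cup R'$ are deleted, only the triangles of $J$ remain. So $k$ deletions suffice.

For the converse, take 13 disjoint perfect matchings between $L'$ and $Y_1$, and 13 between $R'$ and $X_1$. Assign one of each kind to each $z_j$. This gives $26p$ triangles that share no edge with each other or with $J$.

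*Step 3.* Let $G$ be the join of $G_0$ and a complete $(r-2)$-partite graph with classes of size $6p$. It has $n=(6r-2)p+q$ vertices and minimum degree at least
$$(6r-8)p=\delta_r(n-q)\ge(\delta_r-\gamma)n.$$
It becomes $K_{r+1}$-free after $k$ deletions.

Suppose that $D$ meets every $K_{r+1}$ of $G$. Choose a random vertex in each new class, and define $D'\subseteq E(G_0)$ as follows. Start with $D\cap E(G_0)$. If $D$ contains an edge from $u\in V(G_0)$ to a chosen vertex, add all edges of $G_0$ at $u$. If $D$ contains an edge between two chosen vertices, add all edges of $G_0$.

Then $D'$ meets every triangle of $G_0$. By the bounds in Step 2, each edge of $D$ contributes at most 1 to $\mathbb E|D'|$. Hence $|D|\ge k$. So $G$ is tight with value $k=O(h/\gamma)$, and Lemma 1 applies. ∎

### The algorithms

Like [8] and [11], we run two algorithms and keep the better answer. The first is for a large optimum. It is a constructive form of the theorem of [5].

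**Lemma 5.** *For each monotone $\mathcal P$ and $\eta>0$, a solution of value at most $opt(G)+\eta n^2$ can be found in polynomial time.*

*Proof.* The allowed graphs form a monotone property. Let $h$ be given by (F4) for this property and for $\eta/4$. Choose $t$ such that $F[t]\notin\mathcal P$ for every $F$ on at most $h$ vertices that is not allowed.

Let $G^*\in\mathcal P$ be left by an optimal solution. Take a $\mu$-regular equipartition of $G^*$ with at least $\max(h,1/\mu)$ parts, where $\mu$ is small in terms of $\eta,h,t$. By Szemerédi's lemma we may assume that the number of parts is at most a constant $K$. Let $R$ be the graph on the parts formed by the regular pairs of density at least $\eta/4$.

By the embedding lemma (see [23]), $G^*$ contains $F[t]$ for every subgraph $F$ of $R$ on at most $h$ vertices. All these subgraphs are therefore allowed. By (F4), deleting at most $\eta|V(R)|^2/4$ edges of $R$ leaves an allowed graph $T$. The partition is then a $T$-colouring of $G$ of cost at most $opt(G)+\eta n^2/2$.

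The algorithm applies (F2), with error $\eta/2$, to every allowed $T$ on at most $K$ vertices. It deletes the edges violated by the best colouring found. ∎

The second algorithm finds colourings with small relative error. For a $T$-colouring $x$, let $b_x(v,i)$ be the number of neighbours of $v$ whose colour is not adjacent to $i$ in $T$. Call $x$ *$c$-stable* if
$$b_x(v,i)+b_x(v,j)\ge cn\qquad\text{for all }v\text{ and all }i\ne j.$$
This is the fragility condition of Karpinski and Schudy [22], required of one colouring only. The next proof follows the sampling method of [8, 11, 22].

**Lemma 6.** *For fixed $T$, $c>0$ and $0<\varepsilon\le1$, one can find in polynomial time a $T$-colouring whose cost is at most $1+\varepsilon$ times that of any $c$-stable $T$-colouring.*

*Proof.* Let $x$ be $c$-stable with cost $m$. Put $\alpha=\varepsilon c^2/128$ and $\eta=\varepsilon c/32$. If $m\ge\alpha n^2$, then (F2) suffices. Assume that $m<\alpha n^2$.

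With high probability, the values of $x$ on a sample of $O(\log n)$ vertices give estimates of all the $b_x(v,i)$ within $\eta n$. As in [8], the sample may be a walk in a bounded-degree expander [18]. We can therefore try all samples and all their colourings in polynomial time. For each trial, let $y(v)$ be the colour with the smallest estimate at $v$.

Consider a trial with accurate estimates, and let $X=\{v:y(v)\ne x(v)\}$. For $v\in X$ we have $b_x(v,y(v))\le b_x(v,x(v))+2\eta n$, so stability gives $b_x(v,x(v))\ge cn/4$. Since $\sum_vb_x(v,x(v))=2m$, it follows that $|X|\le8m/(cn)$.

The sum of $b_x(v,y(v))-b_x(v,x(v))$ over $X$ equals the change in cost, up to an error of at most 2 for each edge inside $X$. The cost of $y$ is therefore at most
$$m+2\eta n|X|+|X|^2\le m\Big(1+\frac{16\eta}c+\frac{64\alpha}{c^2}\Big)=(1+\varepsilon)m.\qquad∎$$

**Lemma 7.** *For $r\ge2$, the problem of finding a $K_r$-colouring of minimum cost has a ptas at every density $\delta>\frac{r-2}{r-1}$.*

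The case $r=2$ is contained in [11].

*Proof.* Put $\beta=1-\delta$ and $c=\frac1{r-1}-\beta>0$, and let $x$ be optimal. If a colour class has more than $(\beta+c)n$ vertices, each of them has more than $cn$ neighbours in the class. The optimum is then at least $c^2n^2/2$, and (F2) suffices. Otherwise
$$b_x(v,i)+b_x(v,j)\ge(1-\beta)n-(r-2)(\beta+c)n=cn,$$
and Lemma 6 applies. ∎

### The case of a small optimum

In the next two lemmas $r\ge2$, the number $\gamma>0$ is sufficiently small in terms of $r$, and the constants in $O(\cdot)$ depend only on $r$.

The first lemma will be applied to a vertex whose neighbourhood is $N$ before the deletions and $A$ after them. It says that giving this vertex a colour costs hardly more than the deletions did.

**Lemma 8.** *Let $G'$ be an everywhere-$(\delta_r-\gamma)$-dense graph on $n$ vertices, with a proper $T$-colouring $x$. Let $A\subseteq N\subseteq V(G')$ with $|N|\ge(\delta_r-\gamma)n$. Assume one of the following:*

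- *$T=K_r$, and $A$ spans fewer than $(\gamma^2n)^r$ copies of $K_r$;*
- *$T=W_r$, $x$ uses every colour, and $A$ spans no $K_r$.*

*Let $b(i)$ be the number of vertices of $N$ whose colour is not adjacent to $i$. Then*
$$\min_ib(i)\le(1+O(\gamma))\,|N\setminus A|+\gamma^2n,$$
*and $b(i)+b(j)\ge n/(3r)$ for all $i\ne j$.*

*Proof.* We divide all cardinalities of vertex sets by $n$. Let $V_i$ be the colour classes, and put $a_i=|A\cap V_i|$ and $\beta=\frac3{3r-1}+\gamma$. The set $N$, and the neighbourhood of each vertex, omit a set of size at most $\beta$.

*The case $T=K_r$.* Here $b(i)=|N\cap V_i|$. Put $s_i=\beta-|V_i|\ge0$. A vertex of $V_i$ has at most $s_i$ non-neighbours outside $V_i$. The sum of the $s_i$ is
$$s=r\beta-1=\frac1{3r-1}+r\gamma,$$
so that $\beta=3s-O(\gamma)$. For any $j$ colours, the sum $\nu$ of their values $b(i)$ satisfies
$$\nu\ge(j-1)\beta-s=(3j-4)s-O(\gamma).\tag{1}$$
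Taking $j=2$ gives the second assertion.

Order the colours so that $a_1\le\dots\le a_r$. We claim that one of the following holds:

1. $a_1\le\gamma^2$;
2. $a_1+a_2\le s+2\gamma^2$;
3. $r\ge3$ and $a_3\le s+\gamma^2$.

Suppose not. Then $a_2\ge a_1>\gamma^2$, and either $a_2>s_1+\gamma^2$ or $a_1>s_2+\gamma^2$. So there are more than $(\gamma^2n)^2$ edges between $A\cap V_1$ and $A\cap V_2$. Each extends to a $K_r$ in $A$ one class at a time, with more than $\gamma^2n$ choices at each step. This contradicts the hypothesis.

In case 1 we have $b(1)\le|N\setminus A|+\gamma^2$. In case $j\in\{2,3\}$, put $\nu=b(1)+\dots+b(j)$. Up to $O(\gamma)$, the sum $a_1+\dots+a_j$ is at most $s$ for $j=2$ and at most $3s$ for $j=3$. By (1), again up to $O(\gamma)$, the number $(1-1/j)\nu$ is at least $s$ for $j=2$ and at least $10s/3$ for $j=3$. Hence
$$|N\setminus A|\ge\nu-(a_1+\dots+a_j)\ge\nu/j-O(\gamma).$$
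By (1), $\nu/j$ is bounded away from zero. Therefore $\min_ib(i)\le\nu/j\le(1+O(\gamma))|N\setminus A|$.

*The case $T=W_r$.* Let $f_i$ be the total size of the classes whose colour is not adjacent to $i$, including $V_i$ itself. Since $V_i\neq\emptyset$, we have $f_i\le\beta$. Moreover
$$\sum_{i\in K_{r-2}}f_i+\frac13\sum_{i\in C_5}f_i=1=\Big(r-2+\frac53\Big)\frac3{3r-1}.$$
So every $f_i$ equals $\frac3{3r-1}+O(\gamma)$. Solving for the class sizes gives $\frac3{3r-1}+O(\gamma)$ on $K_{r-2}$ and $\frac1{3r-1}+O(\gamma)$ on $C_5$. Also, each vertex has at most $\lambda=O(\gamma)$ non-neighbours in the classes adjacent to its own.

If $i\ne j$, some colour is adjacent to $i$ but not to $j$. The classes that are non-adjacent to at least one of $i,j$ thus have total size at least $\frac4{3r-1}-O(\gamma)$. Subtracting $\beta$ gives the second assertion.

Let $I=\{i:a_i>r\lambda\}$. By choosing vertices greedily, starting in $V_j$, we see that

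(∗) a colour $j$ with $a_j>0$ cannot form a $K_r$ in $T$ with $r-1$ members of $I$.

In particular $I$ spans no $K_r$. So $I$ omits a vertex of $K_{r-2}$ or meets $C_5$ in an independent set. In both cases $I\subseteq\Gamma_T(t)$ for some colour $t$, and then $b(t)\le|N\setminus A|+O(\gamma)$. This is enough if $|N\setminus A|\ge1/(6r)$.

Otherwise $|A|\ge\delta_r-\frac1{6r}-\gamma$. If $I$ omitted a member of $\Gamma_T(t)$, we would have $|A|\le\delta_r-\frac1{3r-1}+O(\gamma)$. Hence $I=\Gamma_T(t)$. Every colour $j\notin\Gamma_T(t)$ forms a $K_r$ with $r-1$ members of $\Gamma_T(t)$, so $a_j=0$ by (∗). Thus $b(t)\le|N\setminus A|$. ∎

**Lemma 9.** *Let $G^*$ be obtained from $G$ by deleting $m\le\gamma^3n^2$ edges.*

1. *If $G$ is everywhere-$(\delta_r-\gamma)$-dense and $G^*$ is $K_{r+1}$-free, then $G$ has a $\frac1{4r}$-stable $T$-colouring of cost at most $(1+O(\gamma))m$, with $T=K_r$ or $T=W_r$.*
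2. *Let $H$ be $(r+1)$-chromatic with a critical edge, and let $n$ be large in terms of $H$ and $\gamma$. If $G$ is everywhere-$(\delta_r+3\gamma)$-dense and $G^*$ is $H$-free, then $unc_r(G)\le(1+O(\gamma))m$.*

*Proof.* Let $B$ be the set of vertices that lose more than $\gamma n$ edges. Then
$$|B|\le\frac{2m}{\gamma n}\le2\gamma^2n,\qquad |B|^2\le4\gamma m.$$
The minimum degree of $G'=G^*-B$ is at least that of $G$ minus $2\gamma n$.

In part 1, (F5c) gives a proper $W_r$-colouring of $G'$. If it omits a colour, then $G'$ is $r$-colourable, and we use a proper $K_r$-colouring instead. In part 2, (F5b) gives a proper $K_r$-colouring of $G'$.

For $v\in B$, put $N_v=\Gamma_G(v)\setminus B$ and $A_v=\Gamma_{G^*}(v)\setminus B$. In part 1, $A_v$ spans no $K_r$ in $G'$. In part 2, it spans no $K_r[t]$ with $t=|V(H)|$, since removing an end of the critical edge makes $H$ $r$-colourable. By (F1) it then spans $o(n^r)$ copies of $K_r$.

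We can thus apply Lemma 8, with $3\gamma$ in place of $\gamma$, and give $v$ the colour that minimizes $b$. Let $m'$ be the number of deleted edges with no end in $B$. The resulting colouring of $G$ has cost at most
$$m'+\sum_{v\in B}\big((1+O(\gamma))|N_v\setminus A_v|+9\gamma^2n\big)+|B|^2\le(1+O(\gamma))m.$$
Its stability follows from the second assertion of Lemma 8, applied to $N=\Gamma_G(v)\setminus B$ and $A=\emptyset$ for each vertex $v$ of $G$. ∎

**Lemma 10.** *Let $\ell\ge5$ be odd, $\delta>4/\ell$ and $\varepsilon>0$. There is $\alpha>0$ as follows. If $G$ is everywhere-$\delta$-dense and the deletion of $m\le\alpha n^2$ edges leaves a graph $G^*$ with no odd cycle shorter than $\ell$, then $unc_2(G)\le(1+\varepsilon)m$.*

*Proof.* Let $B$ be the set of vertices that lose more than half of their edges, so that $|B|\le4m/(\delta n)$. For small $\alpha$, the graph $G^*-B$ has minimum degree at least $\delta n/2-|B|>2n/\ell$. It is bipartite by (F5a).

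Add the vertices of $B$ one at a time, each on its better side. A vertex violates at most half of its edges when it is added, which is fewer than it lost. The total cost is at most $m+|B|^2\le(1+16\alpha/\delta^2)m$. ∎

A graph in $\mathcal P$ may contain cliques $K_{r+1}$ and short odd cycles. However, it has so few of them that a sample of size $n^{\Omega(1)}$ avoids them all. This carries the last two lemmas over to every monotone property.

**Lemma 11.** *Let $\mathcal P$ be monotone. Suppose that $r\ge2$ and $\delta>\delta_r$, or that $r=2$ and $\delta>4/g$. For each $\varepsilon>0$ there are $\alpha,\rho>0$ such that every large everywhere-$\delta$-dense graph with $opt(G)\le\alpha n^2$ satisfies*
$$unc_r(G)\le(1+\varepsilon)opt(G)+n^{2-\rho}.$$

*Proof.* In the first case, let $\mathcal K=\{K_{r+1}\}$ and fix $\delta'\in(\delta_r,\delta)$. In the second, choose an odd integer $\ell$ with $5\le\ell\le g$ and $4/\ell<\delta$. Let $\mathcal K$ be the set of odd cycles shorter than $\ell$, and fix $\delta'\in(4/\ell,\delta)$. In both cases no member of $\mathcal K$ is allowed.

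By Lemma 9(2) or Lemma 10, there is $\alpha>0$ with the following property. If a large everywhere-$\delta'$-dense graph on $s$ vertices becomes $\mathcal K$-free after $m\le2\alpha s^2$ deletions, then it has a $K_r$-colouring of cost at most $(1+\varepsilon)m$.

Let $G^*\in\mathcal P$ be left by an optimal solution. Let $f$ be the largest order of a member of $\mathcal K$. Let $\sigma\le1$ be an exponent in (F1) that is valid in $\mathcal P$ for all members of $\mathcal K$. Choose a random set $S$ of $s=\lceil n^{\sigma/(2f)}\rceil$ vertices, and let $m_S$ count the deleted edges inside $S$. Then $\mathbb E\,m_S\le opt(G)s^2/n^2\le\alpha s^2$. Consider three bad events.

- $G^*[S]$ contains a member of $\mathcal K$. By (F1), this has probability $O(s^fn^{-\sigma})=O(n^{-\sigma/2})$.
- $G[S]$ is not everywhere-$\delta'$-dense. By Hoeffding's inequality, this has probability at most $ne^{-\Omega(s)}$.
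- $m_S>2\alpha s^2$. The variance of $m_S$ is $O(s^3)$, so this has probability $O(1/s)$.

Outside these events we have $unc_r(G[S])\le(1+\varepsilon)m_S$, and always $unc_r(G[S])\le s^2$. By (F3),
$$\frac{unc_r(G)}{n^2}\le(1+\varepsilon)\frac{opt(G)}{n^2}+s^{-\kappa}+O\big(n^{-\sigma/2}+s^{-1}\big).$$
The error terms add up to at most $n^{-\rho}$ for some $\rho>0$. ∎

*Proof of Theorem 2.* The gaps are given by Lemmas 2 and 3.

If $r=1$, then graphs in $\mathcal P$ have $o(n^2)$ edges by (F1). Deleting every edge of an everywhere-$\delta$-dense graph therefore has ratio $1+o(1)$.

For parts 2 and 3, take $\alpha$ from Lemma 11. Run the algorithm of Lemma 5 with $\eta=\varepsilon\alpha$, and run that of Lemma 7. The latter applies since $\delta>\frac{r-2}{r-1}$, and it yields a solution since $r$-colourable graphs are in $\mathcal P$.

If $opt(G)>\alpha n^2$, the first solution has value at most $(1+\varepsilon)opt(G)$. Otherwise the second has value at most $(1+\varepsilon)^2opt(G)+(1+\varepsilon)n^{2-\rho}$. Adjusting $\varepsilon$ and $\rho$ gives an asymptotic ptas.

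Part 4 is proved in the same way, with Lemma 9(2) in place of Lemma 11. ∎

*Proof of Theorem 3.* Part 3 is Lemma 4.

Let $\gamma_0=\gamma_0(r)$ be small enough for Lemma 9. Let $0<\gamma\le\gamma_0$, and let $G$ be everywhere-$(\delta_r-\gamma)$-dense. Run the algorithm of Lemma 5 with $\eta=\gamma^4$. Run that of Lemma 6 with $c=1/(4r)$ and $\varepsilon=\gamma$, for both $T=K_r$ and $T=W_r$. Both graphs $T$ are $K_{r+1}$-free, so we obtain three solutions.

If $opt(G)>\gamma^3n^2$, the first has ratio at most $1+\gamma$. Otherwise one of the other two has ratio $1+O(\gamma)$, by Lemma 9(1).

When $\delta\ge\delta_r$ we may take $\gamma$ arbitrarily small, which proves part 1. When $0<\delta_r-\delta\le\gamma_0$, we take $\gamma=\delta_r-\delta$. For smaller $\delta$, we delete all edges of a maximal family of edge-disjoint copies of $K_{r+1}$. This has ratio at most $\binom{r+1}2$, which is at most $1+C(\delta_r-\delta)$ for a suitable $C$. Part 2 follows. ∎

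## 5 Open problems

For a general property, Theorem 2 locates the threshold for an asymptotic ptas only within an interval. What is its exact value when all odd cycles shorter than $g$ are forbidden, for $g\ge7$? Can it be computed from $H$ for $H$-DELETION?

The additive term is necessary for some properties, and it can be removed above $\delta_r$ when there is a critical edge. For which other graphs $H$ does $H$-DELETION have a ptas at some density below the Turán density?
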